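\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{assumption}{X.}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Em}{\mathbb{E}_{\mu}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{When Multi-agent Natural Gradients Reach Better Optima:\\ A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural policy gradients can be much faster than standard gradients. We ask whether they also end at better policies when a cooperative problem has many local optima. We answer this, in the worst case, for teams whose members meet in pairs, receive private observations, and are rewarded for matching or mismatching binary actions. Learning starts near the uniform policy, which has return $0$. Let $J^\star\le1$ be the optimal return and $\rho$ the second eigenvalue of the graph of observations. For two agents, $\rho$ is the maximal correlation of their observations. We prove that the natural gradient guarantees a positive return, independent of the size of the problem, if and only if $J^\star>\rho$. Its return is at least $1-O((1-J^\star)/(1-\rho))$, and this loss is tight up to a constant factor. The standard gradient has no positive guarantee, even when the observations are independent and $J^\star$ is arbitrarily close to $1$. Indeed, irrelevant tags and a small corruption drive it to any prescribed pure Nash equilibrium of a two-agent game. The same happens for every partial inversion of the Fisher information matrix. Finally, for $\rho$ bounded away from $1$, the sampled natural gradient algorithm reaches the near-optimal return with polynomially many samples.
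\end{abstract}

\section{Introduction}

In cooperative multi-agent reinforcement learning (MARL), each agent improves its own policy to raise a common return. The return is not concave in the policies, and its local optima can differ greatly in value. The usual convergence theorems say that the agents reach a stationary point or a Nash equilibrium. They do not say which one.

The multi-agent actor-critic (MAAC) algorithm of Zhang et al.\ \cite{zhang2018} follows the standard gradient. Trivedi and Hemachandra \cite{th} introduced three multi-agent natural actor-critic (MAN) algorithms, which use the Fisher information matrix $G$. In their traffic experiments two of these ended at markedly better policies than MAAC. They raised the question whether an algorithm can be \emph{proved} to reach a better local optimum than the standard gradient. Their Theorem 3 addresses this, but it assumes an ordering of the gradient norms along the two trajectories. Its proof also uses $1/\sigma_{\min}(G)$ in place of $\sigma_{\min}(G^{-1})=1/\sigma_{\max}(G)$. We do not rely on that theorem.

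We give an answer whose hypotheses concern the game alone. We study pairwise coordination games with binary actions. This class contains the maximum cut problem and the cut-norm problem \cite{alon}, so finding its optima is NP-hard. Its Nash equilibria can have return $0$ while the optimal return is $1$. One number governs the answer:
\[
\alpha=\frac{J^\star-\rho}{1-\rho}.
\]
If $\alpha>0$, the natural gradient reaches a return bounded below in terms of $\alpha$ and $J^\star$ only. As $\alpha\to1$, its worst-case return is $1-\Theta(1-\alpha)$. If $\alpha\le0$, it has no positive guarantee. The standard gradient has none for any $\alpha<1$. The advantage is in the guarantee and not in every instance: below the threshold there are games in which the standard gradient is nearly optimal and the natural gradient is nearly worthless.

Here is an outline of the argument. Near the uniform policy both methods amplify the leading eigenvector of their linearization. For the natural gradient, $\alpha>0$ forces this eigenvector to be spread over a fixed fraction of the probability mass. The difficulty is that its largest coordinates saturate long before the typical ones move. The trajectory can therefore be far from its linearization for a time that grows with the size of the game. We show, by an expansion in Chebyshev polynomials, that the linearization nevertheless remains accurate in $L^1$, uniformly in the size. The standard gradient instead learns frequent observations before rare ones. A sequence of such stages can carry a small initial bias through the entire policy.

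\textbf{Organization of the paper:} Section \ref{sec:model} describes the framework and Section \ref{sec:results} states the results. Section \ref{sec:analysis} proves the guarantees for the natural gradient. Section \ref{sec:worst} constructs the worst-case games. Sections \ref{sec:related} and \ref{sec:discussion} contain related work and a discussion. Two proofs are deferred to Appendix \ref{app}.

\section{MARL framework and natural gradients}
\label{sec:model}

There are $n\ge2$ agents. Let $\mathcal O$ be a finite set of observations, each belonging to one agent.

\begin{assumption}
\label{ass}
The states are independent and identically distributed. A state selects two distinct agents and gives them private observations $o,o'$. They choose actions $a,a'\in\{-1,1\}$. The team receives a reward with mean $R(o,o')\,aa'$, where $R$ is symmetric and $|R|\le1$.
\end{assumption}

We call such a model a \emph{game}. Any reward that is unchanged when both actions are reversed has this form, up to scaling and a term that does not depend on the actions. Let $\omega(o,o')$ be the law of the selected pair in random order, and let $\mu>0$ be its marginal. Observation $o$ occurs with probability $d_o=2\mu_o$. We write $\Em$, $\Var$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ for the mean, variance, inner product and norms under $\mu$, with $\|\cdot\|=\|\cdot\|_2$. Scalar functions act coordinatewise on vectors. The letters $c,C$ denote positive absolute constants that may change from line to line.

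Define
\[
P(o,o')=\omega(o,o')/\mu_o,\qquad M(o,o')=P(o,o')R(o,o').
\]
Both matrices are self-adjoint on $L^2(\mu)$ and are contractions on every $L^q(\mu)$. We assume $M\ne0$. The agents use the Boltzmann policy $\pi_\theta(a\mid o)\propto\exp(a\theta_o)$, whose mean action is $x_o=\tanh\theta_o$. The long-term average return is
\[
J(\theta)=\langle x,Mx\rangle .
\]
We also write $J(\chi)=\langle\chi,M\chi\rangle$ for a deterministic policy $\chi\in\{-1,1\}^{\mathcal O}$, and $J^\star=\max_\chi J(\chi)>0$. Such a policy is a \emph{Nash equilibrium} if $\chi_o(M\chi)_o\ge0$ for every $o$. It is \emph{strict} if all these inequalities are strict.

\subsection{The Fisher information matrix and the actor ODEs}

Direct computation gives $G(\theta)=\diag(d_o(1-x_o^2))$ and $\nabla J(\theta)=G(\theta)Mx$. For $0\le p\le1$ we consider
\begin{equation}
\label{ode}
\dot\theta=G(\theta)^{p-1}\nabla J(\theta)=G(\theta)^p\,Mx .
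\end{equation}
The case $p=1$ is the standard gradient. The case $p=0$ is the natural gradient, $\dot\theta=M\tanh\theta$. With an exact critic and no projection, these are the actor ODEs of MAAC and of all three MAN algorithms \cite{th}, respectively. The return is nondecreasing along \eqref{ode}.

The uniform policy $\theta=0$ is stationary. We therefore start from $\theta(0)=\delta\theta_0$ with $\delta$ small, and define
\[
J_p(\theta_0)=\liminf_{\delta\downarrow0}\ \lim_{t\to\infty}J(\theta(t))\ \ge0 .
\]
We use two symmetries. The vector field in \eqref{ode} is odd. Also, for any $\chi\in\{-1,1\}^{\mathcal O}$, replacing $\theta_o$ by $\chi_o\theta_o$ and $R(o,o')$ by $\chi_o\chi_{o'}R(o,o')$ preserves \eqref{ode} and the return. We call this \emph{relabeling}.

\subsection{Spectral quantities}

Let $\rho$ be the maximum of $0$ and the second largest eigenvalue of $P$. We assume $\rho<1$, which means that the graph of observations is connected. For two agents, $\rho$ is the largest correlation between a function of one observation and a function of the other \cite{wits}. In particular, $\rho=0$ for independent observations. Put
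\[
\gamma=1-\rho,\qquad \alpha=\frac{J^\star-\rho}{1-\rho}=1-\frac{1-J^\star}{\gamma}.
\]
Let $\lambda\in[J^\star,1]$ be the largest eigenvalue of $M$, and let $\cE(f)=\langle f,(I-M)f\rangle$. The following facts are standard in spectral arguments for signed graphs \cite{trevisan,bss}.

\begin{lemma}
\label{lem:form}
The function $\cE^{1/2}$ is a seminorm, and
\[
\cE(f)\le2\|f\|^2,\qquad \cE(Mf)\le\cE(f),\qquad \cE(\tanh f)\le\cE(f),\qquad \gamma\Var|f|\le\cE(f).
\]
Every unit eigenvector $v$ of $M$ for $\lambda$ satisfies $\|v\|_1^2\ge\alpha$.
\end{lemma}

\begin{proof}
The first two inequalities follow from $\|M\|\le1$. The third follows from
\[
\cE(f)=\frac14\sum_{o,o'}\omega(o,o')\Big[(1+R)(f_o-f_{o'})^2+(1-R)(f_o+f_{o'})^2\Big],
\]
because $\tanh$ is odd and $1$-Lipschitz. Next, $\cE(f)\ge\langle|f|,(I-P)|f|\rangle\ge\gamma\Var|f|$. Taking $f=v$ gives $1-\|v\|_1^2\le(1-\lambda)/\gamma\le1-\alpha$.
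\end{proof}

\section{Comparison of natural and standard gradient algorithms}
\label{sec:results}

Our main result involves neither the number of agents, nor the number of observations, nor their frequencies.

\begin{theorem}[Guarantee for the natural gradient]
\label{thm:natural}
In every game, for almost every $\theta_0$:
\begin{enumerate}
\item[(a)] if $J^\star>\rho$, then $J_0(\theta_0)\ge(\alpha J^\star/4)^{34/J^\star}>0$;
\item[(b)] $J_0(\theta_0)\ge1-C\,\dfrac{1-J^\star}{1-\rho}$.
\end{enumerate}
\end{theorem}

To state the result for the standard gradient, fix a two-agent game $\Gamma$ and a Nash equilibrium $\chi$ of it. Let $0<\kappa<1/2$, let $L=\lceil8/\kappa\rceil$, and let $K$ be a positive integer. We define a game $\Gamma'$ by processing the two observations independently.
\begin{itemize}
\item With probability $\kappa$, the observation is replaced by a special symbol, a \emph{star}.
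\item Otherwise $o$ is replaced by $(o,\ell,j)$. The \emph{level} $\ell$ is uniform on $\{1,\dots,L\}$, and $j$ is uniform on $\{1,\dots,K^\ell\}$.
\end{itemize}
Let $\chi'$ play $\chi_o$ at $(o,\ell,j)$ and $1$ at the stars. If neither agent sees a star, the reward is that of $\Gamma$, so the tags are irrelevant to it. Otherwise the reward coefficient is the product of the two actions prescribed by $\chi'$. The rewards are thus changed on an event of probability at most $2\kappa$.

\begin{theorem}[The standard gradient can be driven to any equilibrium]
\label{thm:standard}
The game $\Gamma'$ has $\rho(\Gamma')\le\rho(\Gamma)$ and $J^\star(\Gamma')\ge J^\star(\Gamma)-4\kappa$. Let $0<p\le1$ and let $K$ be sufficiently large. For almost every $\theta_0$ and all sufficiently small $\delta$, the policy under \eqref{ode} in $\Gamma'$ converges to $\chi'$ or $-\chi'$. Its limiting return is at most $J(\chi)+2\kappa$.
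\end{theorem}

The threshold and the order of the loss in Theorem \ref{thm:natural} cannot be improved.

\begin{theorem}[Sharpness]
\label{thm:sharp}
Let $0<\bar J<1$, $0\le\bar\rho<1$, $\bar\alpha=(\bar J-\bar\rho)/(1-\bar\rho)$ and $\xi>0$.
\begin{enumerate}
\item[(a)] There is a two-agent game with $J^\star\ge\bar J$ and $\rho\le\bar\rho$ in which, for almost every $\theta_0$,
\[
J_0(\theta_0)\le\xi+\begin{cases}\max\{\bar\alpha,0\}&\text{if }\bar\alpha<1/2,\\ (1+\bar\alpha)/2&\text{if }\bar\alpha\ge1/2.\end{cases}
\]
\item[(b)] There is a two-agent game in which $J_0(\theta_0)\le\xi$ and $J_1(\theta_0)\ge1-\xi$ for almost every $\theta_0$.
\end{enumerate}
\end{theorem}

Define the \emph{guarantee} $V_p(\bar J,\bar\rho)$ as the infimum of $\operatorname{ess\,inf}_{\theta_0}J_p(\theta_0)$ over all games with $J^\star\ge\bar J$ and $\rho\le\bar\rho$.

\begin{corollary}
\label{cor}
Let $0<\bar J<1$ and $0\le\bar\rho<1$. Then $V_p(\bar J,\bar\rho)=0$ for every $p\in(0,1]$, whereas
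\[
V_0(\bar J,\bar\rho)>0\quad\Longleftrightarrow\quad\bar J>\bar\rho .
\]
In the latter case, $\tfrac12(1-\bar\alpha)\le1-V_0(\bar J,\bar\rho)\le C(1-\bar\alpha)$. Moreover, for every $\xi>0$ there is a two-agent game with independent observations in which $J_0\ge1-\xi$ and $J_1\le\xi$ almost everywhere.
\end{corollary}

\begin{proof}
Theorems \ref{thm:natural} and \ref{thm:sharp} give the claims about $V_0$. Let $\Gamma$ have two equally likely observations for each agent, drawn independently, and $R\equiv1$. Then $J^\star=1$ and $\rho=0$. Let $\chi$ play opposite actions at the two observations of each agent. Since $M\chi=0$, it is a Nash equilibrium with return $0$. The game $\Gamma'$ has independent observations and $J^\star\ge1-4\kappa$. In it, $J_p\le2\kappa$ by Theorem \ref{thm:standard} and $J_0\ge1-C\kappa$ by Theorem \ref{thm:natural}. Now take $\kappa$ small.
\end{proof}

Finally, neither exact gradients nor a random initialization are needed for the near-optimal return. Suppose that the realized reward $r$ takes values in $\{-1,1\}$. The \emph{sampled natural actor} starts from $\theta=0$. In each round, a selected agent that observed $o$ and played $a$ makes the update
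\begin{equation}
\label{sampled}
\theta_o\leftarrow\theta_o+\beta\,\frac{r\,(a-x_o)}{d_o(1-x_o^2)} .
\end{equation}
This is the actor step of the Fisher information based algorithm of \cite{th}, with the exact Fisher matrix and with the reward in place of the temporal difference error. It needs no communication. Let $\mu_{\min}=\min_o\mu_o$.

\begin{theorem}[Sample complexity]
\label{thm:sampled}
Let $0<\eta\le1/140$ and $0<\xi<1$, and suppose that $1-J^\star\le\eta\gamma$. Let $0<\beta\le(\xi\eta\mu_{\min}/2)^{C/\gamma}$. With probability at least $1-\xi$, the policy produced by \eqref{sampled} has return at least $1-C\eta$ at one of the first $C\beta^{-1}\log(1/\beta)$ rounds.
\end{theorem}

The proof is in Appendix \ref{app:sampled}.

\section{Convergence analysis}
\label{sec:analysis}

\subsection{Leaving the uniform policy}

The linearization of \eqref{ode} at $0$ is $H=\diag(d_o^p)M$. It is self-adjoint for the norm $|f|_H^2=\sum_o\mu_o^{1-p}f_o^2$. It is nonzero and has zero trace, so its largest eigenvalue $\nu$ is positive. For $p=0$ we have $H=M$, $\nu=\lambda$ and $|\cdot|_H=\|\cdot\|$.

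Almost every $\theta_0$ has a nonzero projection on the eigenspace of $\nu$. Let $v$ be this projection, normalized. For $z_0>0$, let $\vartheta$ be the solution of \eqref{ode} with $\vartheta(0)=z_0v$, and put
\[
z=z(t)=z_0e^{\nu t}.
\]
The next lemma reduces the analysis to $\vartheta$. It is a standard local argument, given in Appendix \ref{app:escape}. Its constants depend on the game.

\begin{lemma}
\label{lem:escape}
\begin{enumerate}
\item[(i)] There are $z_*,B>0$, independent of $z_0$, such that $|\vartheta-zv|_H\le Bz^3$ while $z\le z_*$.
\item[(ii)] Let $A,\xi>0$. For all sufficiently small $\delta$, there are $t_0\ge0$ and $z_0\in(0,\xi)$ such that $|\theta(t_0)-z_0v|_H\le\xi z_0$ and
\[
|\theta(t_0+t)-\vartheta(t)|_H\le\xi\qquad\text{whenever } t\geq 0 \text{ and } z(t)\le A .
\]
\end{enumerate}
\end{lemma}

\subsection{Estimates that do not depend on the size of the game}

In the rest of this section $p=0$ and $x=\tanh\vartheta$. The potential $\Phi=\Em\log\cosh\vartheta$ satisfies
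\begin{equation}
\label{phi}
\dot\Phi=\langle x,Mx\rangle=J(\vartheta).
\end{equation}

\begin{lemma}
\label{lem:growth}
For all $t\ge0$,
\[
\Phi\le z^2/2,\qquad\|\vartheta\|\le z/\lambda,\qquad\cE(\vartheta)\le5(1-\lambda)z^2/\lambda^3 .
\]
\end{lemma}

\begin{proof}
Since $2\log\cosh\vartheta=-\log(1-x^2)\ge x^2+x^4/2$, equation \eqref{phi} gives
\[
\dot\Phi\le\lambda\|x\|^2\le2\lambda\Phi-\tfrac\lambda2\,\Em x^4 .
\]
Also $\Phi(0)\le z_0^2/2$. Integrating the derivative of $\Phi/z^2$, we obtain
\begin{equation}
\label{quartic}
\Phi\le z^2/2,\qquad\int_0^\infty z^{-2}\,\Em x^4\,dt\le1/\lambda .
\end{equation}
In particular $\|\dot\vartheta\|\le\|x\|\le z$, and hence $\|\vartheta\|\le z/\lambda$.

Put $g=(\lambda I-M)x$. Then $Mx=\lambda x-g$ and $(I-M)x=(1-\lambda)x+g$. As $\dot x=(1-x^2)Mx$,
\[
\tfrac12\tfrac{d}{dt}\cE(x)=\lambda\langle x-x^3,(I-M)x\rangle-\Em[(1-x^2)g^2]-(1-\lambda)\langle x-x^3,g\rangle .
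\]
H\"older's inequality and the contraction property on $L^4$ give $|\langle x^3,Mx\rangle|\le\Em x^4$. Therefore $\langle x^3,(I-M)x\rangle\ge0$ and $\langle x^3,g\rangle\le2\,\Em x^4$. Also $\langle x,g\rangle\ge0$. It follows that
\[
\tfrac{d}{dt}\cE(x)\le2\lambda\,\cE(x)+4(1-\lambda)\,\Em x^4 .
\]
Initially $\cE(x)\le(1-\lambda)z_0^2$, by Lemma \ref{lem:form}. So \eqref{quartic} gives $\cE(x)\le5(1-\lambda)z^2/\lambda$. To finish, integrate the bound $\cE(\dot\vartheta)^{1/2}\le\cE(x)^{1/2}$.
\end{proof}

The nonlinear term is of second order in $L^1$, but on that space $e^{tM}$ may grow like $e^t$, which can exceed $e^{2\lambda t}$. On $L^2$ the growth is only $e^{\lambda t}$, but the nonlinear term is not small. The next lemma combines the two bounds, using the device of Carne \cite{carne}.

\begin{lemma}
\label{lem:linear}
Let $\sigma=J^\star/5$. For all $t\ge0$,
\[
\|\vartheta-zv\|_1\le20\,(J^\star)^{-3}z^{1+\sigma}.
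\]
\end{lemma}

\begin{proof}
Let $f=\vartheta-\tanh\vartheta$. Variation of constants gives
\begin{equation}
\label{duhamel}
\vartheta(t)-z(t)v=-\int_0^te^{\tau M}Mf(t-\tau)\,d\tau .
\end{equation}
Pointwise, $|f|\le\log\cosh\vartheta$ and $|f|\le|\vartheta|$. By Lemma \ref{lem:growth}, $\|Mf\|_1\le z^2$ and $\|Mf\|\le z/\lambda$.

The matrix $\widetilde M=(2M+(1-\lambda)I)/(1+\lambda)$ has spectrum in $[-1,1]$ and has norm at most $3$ on $L^1$. Let $T_j$ be the Chebyshev polynomials. Then $T_j(\widetilde M)$ has norm at most $1$ on $L^2$. By the recurrence $T_{j+1}(y)=2yT_j(y)-T_{j-1}(y)$, it has norm at most $7^j$ on $L^1$. Hence
\[
\|T_j(\widetilde M)Mf\|_1\le\min\{7^jz^2,\ z/\lambda\}\le7^{\sigma j}z^{1+\sigma}/\lambda .
\]
The modified Bessel functions satisfy $I_j(u)=I_{-j}(u)\ge0$ for $u\ge0$, and $\sum_{j\in\mathbb Z}I_j(u)e^{jy}=e^{u\cosh y}$ for complex $y$. Taking $y$ imaginary gives
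\[
e^{\tau M}=e^{-\tau(1-\lambda)/2}\sum_{j\in\mathbb Z}I_j\big(\tau(1+\lambda)/2\big)\,T_{|j|}(\widetilde M).
\]
Now take $y=\pm\sigma\log7$, and note that $\cosh(\sigma\log7)-1\le\frac52\sigma^2\le\lambda\sigma/2$. We obtain
\[
\|e^{\tau M}Mf\|_1\le\frac2\lambda\,e^{\lambda(1+\sigma/2)\tau}z^{1+\sigma},
\]
where $f$ and $z$ are evaluated at the same time. Since $z(t-\tau)=z(t)e^{-\lambda\tau}$, the integral in \eqref{duhamel} has $L^1$ norm at most $4z(t)^{1+\sigma}/(\lambda^2\sigma)$. This proves the claim, as $\lambda\ge J^\star$.
\end{proof}

\subsection{Return of the natural gradient}

\begin{proposition}
\label{prop}
Suppose that $\alpha>0$. Put $z_1=((J^\star)^3\sqrt\alpha/40)^{5/J^\star}$, and let $z_0\le z_1\sqrt\alpha/4$.
\begin{enumerate}
\item[(a)] When $z=z_1$, we have $J(\vartheta)\ge(\alpha J^\star/4)^{34/J^\star}$.
\item[(b)] If $0<\eta\le1/2$ and $1-\alpha\le\eta$, then $J(\vartheta)\ge1-C\eta$ at a time when $z\le(2/\eta)^C$.
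\end{enumerate}
\end{proposition}

\begin{proof}
Let $t_1$ be the time at which $z=z_1$. Lemmas \ref{lem:form} and \ref{lem:linear} give
\begin{equation}
\label{mass}
\|\vartheta(t_1)\|_1\ge z_1\sqrt\alpha/2 .
\end{equation}

(a) We have $\log\cosh y\ge2y^2/5$ on $[0,1/2]$. By Jensen's inequality, $\Phi(t_1)\ge\alpha z_1^2/10$. At the earlier time when $z=z_1\sqrt{\alpha/10}$, Lemma \ref{lem:growth} gives $\Phi\le\alpha z_1^2/20$. The two times differ by $\log(10/\alpha)/(2\lambda)\le5/(\lambda\alpha)$. Since $\dot\Phi=J$ is nondecreasing,
\[
J(\vartheta(t_1))\ge\frac{J^\star\alpha^2}{100}\,z_1^2\ge(\alpha J^\star/4)^{4+30/J^\star}\ge(\alpha J^\star/4)^{34/J^\star}.
\]

(b) Here $\alpha$, $J^\star$ and $\lambda$ are all at least $1/2$, and $1-\lambda\le\eta\gamma$. We proceed in three steps.

\textbf{Step 1: The logits are close to a multiple of one deterministic policy.}
Move the origin of time to $t_1$, and relabel the actions so that $\vartheta(0)\ge0$. Put $b_0=\Em\vartheta(0)$. By \eqref{mass}, $b_0\ge c$. Lemmas \ref{lem:form} and \ref{lem:growth} give
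\begin{equation}
\label{start}
\cE(\vartheta(0))\le C\eta\gamma,\qquad\|\vartheta(0)-b_0\one\|^2=\Var|\vartheta(0)|\le C\eta .
\end{equation}
The triangle inequality for $\cE^{1/2}$ then gives $\cE(\one)\le C\eta$. The vector $\phi=\one-M\one$ has entries in $[0,2]$ and mean $\cE(\one)$. So
\begin{equation}
\label{defect}
\|\phi\|_1\le C\eta,\qquad\|\phi\|^2\le C\eta .
\end{equation}

\textbf{Step 2: The deviation grows at most polynomially.}
Let $b$ solve $\dot b=\tanh b$ with $b(0)=b_0$, and put $m=\tanh b$. Then $b(t)\ge c(1+t)$. Define
\[
w=\vartheta-b\one,\qquad u=\dot w=Mx-m\one=M(x-m\one)-m\phi .
\]
For every real $y$ we have $|\tanh(b+y)-\tanh b|\le4|y|/b$. Indeed, for $|y|\le b/2$ this follows from the mean value theorem, and otherwise the left side is at most $2$. Thus $\|u\|\le C\|w\|/(1+t)+C\sqrt\eta$. By \eqref{start} and Gronwall's inequality,
\begin{equation}
\label{poly}
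\|w\|^2+\|u\|^2\le\Lambda(t),
\end{equation}
where $\Lambda(t)$ stands for a quantity of the form $C(1+t)^C\eta$.

Write $\bar w=\Em w$ and $\bar u=\Em u$. Since $M$ is self-adjoint, $\bar u=\langle\one-\phi,x-m\one\rangle-m\,\Em\phi$. Taylor's formula, \eqref{defect} and \eqref{poly} give
\begin{equation}
\label{mean}
|\bar u-(1-m^2)\bar w|\le\Lambda(t).
\end{equation}

\textbf{Step 3: The first-order errors in the return cancel.}
Along the natural gradient,
\[
\dot J=2\,\Em\big[\sech^2(b+w)\,(m+u)^2\big].
\]
The second derivative of $\log\sech^2$ is at least $-2$. Hence $\sech^2(b+w)\ge(1-m^2)(1-2mw-w^2)$. Also $|m+u|=|Mx|\le1$, so $|(m+u)^2-m^2|\le2|u|$. Multiplying out and using \eqref{poly}, we get
\[
\dot J\ge2(1-m^2)\big[m^2+2m\bar u-2m^3\bar w-\Lambda(t)\big].
\]
Define
\[
Z=J-m^2-2m(1-m^2)\bar w .
\]
Using $\dot m=m(1-m^2)$ and then \eqref{mean},
\[
\dot Z\ge2(1-m^2)\big[m\bar u-m(1-m^2)\bar w-\Lambda(t)\big]\ge-(1-m^2)\Lambda(t).
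\]
Since $1-m^2\le4e^{-c(1+t)}$, the last expression has integral at least $-C\eta$ over $[0,\infty)$.

At time $0$ we have $\bar w=0$. Taylor's formula and \eqref{start} give $J=\|x\|^2-\cE(x)\ge m^2-C\eta$ there. Therefore $Z(t)\ge-C\eta$ for every $t$, and
\[
J(\vartheta(t))\ge1-(1-m^2)(1+2|\bar w|)-C\eta\ge1-Ce^{-ct}-C\eta .
\]
Taking $t=C\log(2/\eta)$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:natural}]
We have $|J(\theta)-J(\vartheta)|\le2\|\theta-\vartheta\|$. Proposition \ref{prop} gives the required return at a value of $z$ bounded independently of $z_0$. Lemma \ref{lem:escape}(ii) transfers this return to $\theta$, with an error that tends to $0$ with $\delta$. The return cannot decrease afterwards. This proves (a).

For (b), let $\eta$ decrease to $1-\alpha$ if $\alpha>1/2$. If $\alpha\le1/2$, the claim follows from $J_0\ge0$ once $C\ge2$.
\end{proof}

\section{Performance of the algorithms in worst-case models}
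\label{sec:worst}

\subsection{Performance of the standard gradient}

\begin{proof}[Proof of Theorem \ref{thm:standard}]
Processing the observations independently cannot increase their maximal correlation, because conditional expectation preserves means and contracts $L^2$. The optimal policy of $\Gamma$, extended arbitrarily to the stars, has return at least $J^\star(\Gamma)-4\kappa$. Since $J(\chi)\ge0$, the return of $\chi'$ is at most $J(\chi)+2\kappa$. It remains to prove convergence.

Relabel so that $\chi=\one$. If $M$ denotes the matrix of $\Gamma$, the equilibrium condition is $M\one\ge0$. Denote the two stars by $*$ and $*'$, and call the other observations \emph{ordinary}. In $\Gamma'$, equation \eqref{ode} reads
\[
\dot\theta_i=d_i^p\sech^{2p}(\theta_i)\,h_i,\qquad|h_i|\le\|x\|_\infty .
\]
Here $d_*=d_{*'}=\kappa$, and $d_i=(1-\kappa)d_o/(LK^\ell)$ for $i=(o,\ell,j)$. For the agent whose star is $*$,
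\begin{equation}
\label{fields}
h_*=\kappa x_{*'}+(1-\kappa)\hat x,\qquad
h_{(o,\ell,j)}=\kappa x_{*'}+\frac{1-\kappa}{L}\sum_{k=1}^L(M\bar x^{k})_o .
\end{equation}
In these formulas $\hat x$ is a weighted average of ordinary coordinates, and $\bar x^k_o$ is the average of $x_{(o,k,j)}$ over $j$. The formulas for the other agent are analogous. Put $\zeta=\kappa/100$.

\textbf{Step 1: The stars move first.}
Let $y=\min\{\theta_*,\theta_{*'}\}$. Let $\mathcal K$ be the open cone on which
\[
y>0,\qquad\max\{\theta_*,\theta_{*'}\}<2y,\qquad|\theta_i|<\zeta y\ \text{ for all ordinary }i .
\]
The Rayleigh quotient of the indicator of the stars shows that $\nu\ge\kappa^{1+p}$. So the ordinary entries of a leading eigenvector $v$ of $H$ are at most $K^{-p}\kappa^{-2}\|v\|_\infty$ in absolute value. For large $K$ we may therefore suppose, after rescaling and possibly exchanging the agents, that $v_*=\|v\|_\infty=1$. The eigenvalue equation at $*$ then gives $v_{*'}\ge1-K^{-p}\kappa^{-3}$. Thus every leading eigenvector lies in $\mathcal K$ or $-\mathcal K$. By Lemma \ref{lem:escape}(ii) and oddness, we may assume that $\theta$ enters $\mathcal K$ near the origin.

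Consider the part of the closure of $\mathcal K$ where $y>0$ and both star logits are at most $2$. There $\tanh y\ge0.48y$. By \eqref{fields}, both star logits increase at a rate of at least $\kappa^2y/40$. Ordinary logits move at a rate of at most $2K^{-p}y$. For large $K$, the solution therefore cannot leave through a face $|\theta_i|=\zeta y$. On the face $\theta_*=2\theta_{*'}$ we have
\[
0<h_*\le1.03\,\kappa\tanh y,\qquad h_{*'}\ge0.97\,\kappa\tanh y,\qquad\sech\theta_*\le\sech\theta_{*'} .
\]
Hence $\dot\theta_*<2\dot\theta_{*'}$, and the solution cannot leave there either. The remaining face is analogous. So there is a time $t_1$ at which both star logits lie in $[1,2]$ and all ordinary logits lie in $[-2\zeta,2\zeta]$.

\textbf{Step 2: The levels follow one at a time.}
We claim that $h_i>\kappa/4$ for all $i$ and all $t\ge t_1$. This holds at $t_1$ by \eqref{fields}. Suppose that it holds on $[t_1,t_1+\tau)$. All logits increase on that interval. At its end, $x_*,x_{*'}>3/4$ and every ordinary $x_i$ is at least $-2\zeta$. In particular $h_*,h_{*'}>\kappa/2$.

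On the same interval, a logit at level $\ell$ satisfies
\[
c_1K^{-p\ell}\sech^2\theta_i\le\dot\theta_i\le K^{-p\ell},
\]
where $c_1>0$ depends on $\Gamma$ and $\kappa$ but not on $K$. So there is a constant $B$, also independent of $K$, for which the following hold at time $t_1+\tau$.
\begin{itemize}
\item If $\tau K^{-p\ell}\le\zeta$, then $|x_i|\le3\zeta$ throughout level $\ell$. Hence $M\bar x^\ell\ge-3\zeta\one$.
\item If $\tau K^{-p\ell}\ge B$, then $x_i\ge1-\zeta$ throughout level $\ell$. Hence $M\bar x^\ell\ge M\one-\zeta\one\ge-\zeta\one$.
\end{itemize}
Take $K^p>B/\zeta$. Then at most one level is of neither type, and for that level $M\bar x^\ell\ge-\one$. By \eqref{fields}, every ordinary observation has
\[
h_i\ge\tfrac34\kappa-3\zeta-1/L>\kappa/2 .
\]
The claim follows by continuity. It implies that every logit tends to $+\infty$.
\end{proof}

\subsection{Performance of the natural gradient}

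\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Put $\bar\gamma=1-\bar\rho$. Give each agent the observations $0,+,-$, in two blocks $\{0\}$ and $\{+,-\}$ of probabilities $q$ and $1-q$. With probability $\bar\rho$ the agents receive the same random block. Otherwise their blocks are independent. Within the second block, the labels are independent and uniform. The maximal correlation is $\bar\rho$. For $\kappa,\varsigma\in(0,1]$, set
\[
R(0,0)=1,\qquad R(0,\pm)=R(\pm,0)=\pm\kappa,\qquad R=\varsigma\ \text{ on }\{+,-\}^2 .
\]
Write $\lambda_0=\bar\rho+\bar\gamma q$ and $\lambda_1=\varsigma(1-\bar\gamma q)$. The policy $\one$ has return $q\lambda_0+(1-q)\lambda_1$.

Consider vectors that are the same for both agents. The line of vectors $(0,y,y)$ and the plane of vectors $(y_1,y_2,-y_2)$ are invariant under \eqref{ode}. On them, $M$ acts respectively as
\begin{equation}
\label{blocks}
\lambda_1\qquad\text{and}\qquad\begin{pmatrix}\lambda_0&\bar\gamma(1-q)\kappa\\ \bar\gamma q\kappa&0\end{pmatrix}.
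\end{equation}
The spectrum of $M$ consists of these three eigenvalues and their negatives. Suppose that $\lambda_1\le\lambda_0$. Then the leading eigenvalue is simple, and its eigenvector lies in the plane, with $y_1,y_2>0$ up to a common sign. In that plane the natural gradient is
\[
\dot y_1=\lambda_0\tanh y_1+\bar\gamma(1-q)\kappa\tanh y_2,\qquad\dot y_2=\bar\gamma q\kappa\tanh y_1 .
\]
By Lemma \ref{lem:escape}(i), at a small fixed value of $z$ both coordinates of $\vartheta$ are bounded below by a positive number independent of $z_0$. They then exceed any given bound after a further time independent of $z_0$.

The policy $\chi=(1,1,-1)$ for both agents is a strict equilibrium, by \eqref{blocks}. So for large $B$ the set $\{\chi_o\theta_o\ge B\text{ for all }o\}$ is forward invariant, and $x\to\chi$ on it. By Lemma \ref{lem:escape}(ii), $\theta$ or $-\theta$ enters this set for all small $\delta$. Hence
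\[
J_0(\theta_0)=J(\chi)=q\lambda_0+2\bar\gamma q(1-q)\kappa\le q+\kappa .
\]

(a) If $\bar\alpha<1/2$, choose $q<1/2$ slightly larger than $\max\{\bar\alpha,0\}$. Then $\bar J<\lambda_0\le1-\bar\gamma q$, so we can choose $\varsigma$ with $\lambda_1=\bar J$. This gives $J^\star\ge\bar J$. If $\bar\alpha\ge1/2$, choose $q=(1+\bar\alpha)/2$ and $\varsigma=1$. Then $\lambda_1<\lambda_0$ and
\[
J^\star\ge1-2\bar\gamma q(1-q)\ge1-\bar\gamma(1-\bar\alpha)=\bar J .
\]
In both cases take $\kappa$ small.

(b) We may assume $\xi<1$. Use the first construction with $\bar J=\bar\rho=1-\xi/3$ and $q=\kappa=\xi/3$. Split observation $0$ of each agent into $K$ equally likely copies, independently for the two agents. This only adds zero eigenvalues to $M$, and the argument above still gives $J_0\le\xi$.

For $p=1$, the eigenvalue of $H$ on the line is $(1-q)\lambda_1/2$. On the plane, the first row of the matrix in \eqref{blocks} is multiplied by $q/K$ and the second by $(1-q)/2$. Both of its eigenvalues tend to $0$ as $K\to\infty$. For large $K$, the leading eigenvalue is therefore simple and its eigenvector spans the line. There $|y|\to\infty$, and the return tends to $(1-q)\lambda_1$. Applying Lemma \ref{lem:escape} as before gives $J_1\ge(1-q)\lambda_1\ge1-\xi$.
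\end{proof}

\section{Related work}
\label{sec:related}

The natural policy gradient is due to Kakade \cite{kakade}, who observed that the standard gradient neglects rarely visited states. For one agent with a tabular policy, both methods converge to the global optimum \cite{agarwal}. The known separation there is one of speed \cite{li}. For one agent with linear features, Mei et al.\ \cite{mei} give conditions and examples in which the two methods differ in global convergence. In our games the policies are tabular, and the local optima come from decentralization.

For Markov potential games, convergence of independent policy gradients to Nash equilibria is studied in \cite{fox,zhang2022}. Chen, Zhang and Doan \cite{chen} bound the resulting return through the price of anarchy. Such bounds cover all equilibria at once, so they cannot give a positive return in the class of Corollary \ref{cor}. Zhang et al.\ \cite{zhang2026} recently exhibited suboptimal limits of decentralized policy gradients, and recovered global convergence for a strongly regularized objective. Our objective is not regularized.

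The idea that a particular dynamic can do better than the worst equilibrium appears in \cite{kpt}. Regions of attraction are used to compute average performance in \cite{pp}, and Sakos et al.\ \cite{sakos} compare replicator and projected gradient dynamics in this way in $2\times2$ coordination games. These works are the closest to our question. We are not aware of an earlier worst-case guarantee, uniform in the size of the game, that separates natural from standard policy gradients in the value of their limits.

Centralized algorithms for our games are well developed. Trevisan \cite{trevisan} rounds the leading eigenvector of $M$. Semidefinite programming solves nearly satisfiable unique games on expanders \cite{akkstv,mm}, with a loss comparable to that in Theorem \ref{thm:natural}(b). We do not improve on those algorithms. Our point is that the unmodified natural gradient attains such a guarantee by itself. That small initializations select a leading eigenvector is known from matrix factorization \cite{lll,ss}, and Lemma \ref{lem:escape} is of that kind. The Chebyshev expansion is borrowed from Carne's bound for Markov chains \cite{carne}.

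\section{Discussion}
\label{sec:discussion}

In pairwise coordination games with binary actions, the natural gradient has a strictly better guarantee than the standard gradient exactly when the optimal return exceeds the spectral threshold $\rho$. The whole inverse of the Fisher matrix is needed: using $G^{p-1}$ for any $p>0$ destroys the guarantee. Theorem \ref{thm:sharp}(b) shows that no comparison can hold in every game.

Some questions remain. Near the threshold we have only bounded the guarantee between a power of $\alpha$ and $\alpha$ itself. Our negative results concern the ODEs, and the games of Theorem \ref{thm:standard} are very large when $\kappa$ is small. We have not treated critic error, transitions that depend on the actions, or rewards without the reversal symmetry. With three or more actions, the softmax map can amplify perturbations more strongly away from the uniform policy than at it. The proof of Lemma \ref{lem:growth} then fails, and the threshold may be different.

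\appendix
\section{Proof of theorems and lemmas}
\label{app}

\subsection{Proof of Lemma \ref{lem:escape}}
\label{app:escape}

All norms in this proof are $|\cdot|_H$. The vector field is smooth, odd and globally Lipschitz. It has the form $H\theta+F(\theta)$, with $|F(\theta)|\le B_1|\theta|^3$ and $|DF(\theta)|\le B_1|\theta|^2$. Also $|e^{tH}|=e^{\nu t}$ for $t\ge0$.

(i) As long as $|\vartheta|\le2z$, variation of constants gives
\[
|\vartheta(t)-z(t)v|\le8B_1\int_0^te^{\nu(t-u)}z(u)^3\,du\le\frac{4B_1}{\nu}\,z(t)^3 .
\]
Choose $z_*$ so that the right side is at most $z/2$ for $z\le z_*$. By continuity, the bound then holds throughout that range.

(ii) Fix a small $\xi'>0$. As $t\to\infty$, the vector $e^{-\nu t}e^{tH}\theta_0$ tends to a positive multiple of $v$. For fixed $t_0$ we have $\theta(t_0)=\delta e^{t_0H}\theta_0+o(\delta)$. Taking $t_0$ large and then $\delta$ small gives $|\theta(t_0)-z_0v|\le\xi'z_0$, with $z_0$ proportional to $\delta$.

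Let $w(t)=\theta(t_0+t)-\vartheta(t)$. While $|w|\le z\le z_*$, both solutions have norm at most $3z$. Therefore
\[
e^{-\nu t}|w(t)|\le\xi'z_0+9B_1\int_0^tz(u)^2e^{-\nu u}|w(u)|\,du .
\]
Gronwall's inequality gives $|w|\le\xi'z\exp(9B_1z_*^2/(2\nu))$. For small $\xi'$ this is less than $z$, so the bound holds until $z=z_*$. The time from $z_*$ to $A$ does not depend on $z_0$. The global Lipschitz bound on that interval completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:sampled}}
\label{app:sampled}

Let $Q$ denote any quantity of the form $(2/(\xi\eta\mu_{\min}))^C$. The exponent is absolute and does not depend on the time $t_0$ chosen below. We take $t_0$ to be a multiple of $\beta$ close to $C_1\gamma^{-1}\log(2/(\xi\eta\mu_{\min}))$, with $C_1$ large. The constant in the bound on $\beta$ is chosen after $C_1$.

\textbf{Step 1: A spectral gap.}
Let $\lambda_2$ be the second eigenvalue of $M$. Let $v,v'$ be orthonormal eigenvectors for $\lambda,\lambda_2$, and put $\epsilon=(1-\lambda_2)/\gamma$. By Lemma \ref{lem:form}, every unit vector $u$ in their span has
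\[
\big\||u|-\one\big\|^2=2(1-\|u\|_1)\le2\epsilon .
\]
Apply this to $v$, $v'$ and $(v+v')/\sqrt2$. Let $\chi,\chi'\in\{-1,1\}^{\mathcal O}$ be the signs of $v,v'$. Then $|\chi+\chi'|/\sqrt2$ is within $(1+\sqrt2)\sqrt{2\epsilon}$ of $\one$ in $L^2$. Its entries are $0$ or $\sqrt2$, so this distance is at least $\sqrt2-1$. Hence $\epsilon\ge1/70$. Since $\lambda\ge1-\gamma/140$, we get
\[
\lambda_2\le\lambda':=\lambda-\gamma/140,\qquad\lambda'\ge1/2 .
\]

\textbf{Step 2: Truncation.}
Let $z_{\max}=(2/\eta)^C$ be the bound in Proposition \ref{prop}(b). We have $\|\vartheta\|_\infty\le2z/\sqrt{\mu_{\min}}$ and $\|\dot\vartheta\|_\infty\le1$. So if $2z_0\le\sqrt{\mu_{\min}}$, then $\|\vartheta\|_\infty\le D-1$ while $z\le z_{\max}$, where $D=C\log(2/(\eta\mu_{\min}))$.

Modify the algorithm to use the mean increment in every round with $\|\theta\|_\infty>D$. The mean of the increment in \eqref{sampled} is $\beta Mx$, and $1/(1-x_o^2)\le e^{2D}\le Q$ in the unmodified rounds. So the modified iterates satisfy
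\[
\theta_{k+1}=\theta_k+\beta Mx_k+\beta g_k ,
\]
with martingale differences $\|g_k\|\le Q$. We will see that, with the stated probability, no round in the relevant range is modified. Write $\theta(t)=\theta_{\lfloor t/\beta\rfloor}$. The inequalities of Doob and Gronwall give
\begin{equation}
\label{early}
\E\sup_{t\le t_0}\|\theta(t)\|^2\le Qe^{Ct_0}\beta .
\end{equation}

\textbf{Step 3: The noise selects the leading eigenvector.}
Let $\beta g_k^0$ be the increment in round $k$ of agents who always play and update as if $\theta=0$. These increments are independent and have mean zero. Also $\langle v,g_k^0\rangle=r(av_o+a'v_{o'})/2$ has variance $1/2$. Define
\[
y_0=0,\qquad y_{k+1}=(I+\beta M)y_k+\beta g_k^0,\qquad y=y_{t_0/\beta}.
\]
Couple the two processes so that their states agree, and so that their actions and rewards in round $k$ agree except with conditional probability at most $2\|\theta_k\|_\infty$. Then $g_k-g_k^0$ are martingale differences with $\E\|g_k-g_k^0\|^2\le Q\,\E\|\theta_k\|$. Also $\|x_k-\theta_k\|\le Q\|\theta_k\|^2$. Together with \eqref{early}, this gives
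\[
\E\|\theta(t_0)-y\|\le Qe^{Ct_0}\beta^{3/4}\le\sqrt\beta .
\]
The component of $y$ orthogonal to $v$ has second moment at most $Q\beta e^{2\lambda't_0}$. The component $\langle v,y\rangle$ is a sum of independent centered terms, each bounded by $Q\beta e^{\lambda t_0}$. Its variance is at least $c\beta e^{2\lambda t_0}$.

Put $z_0=|\langle v,y\rangle|$ and choose the sign of $v$ accordingly. The Berry--Esseen theorem and Markov's inequality show that, with probability at least $1-\xi/2$,
\begin{equation}
\label{aligned}
z_0\ge c\xi\sqrt\beta\,e^{\lambda t_0},\qquad\|\theta(t_0)-z_0v\|\le Qz_0e^{-\gamma t_0/140},
\end{equation}
and both $z_0$ and $\sup_{t\le t_0}\|\theta(t)\|$ are at most $Qe^{Ct_0}\sqrt\beta$. For the stated $\beta$, no round up to time $t_0$ is then modified. Moreover, $z_0$ is small enough for Step 2 and for Proposition \ref{prop}.

\textbf{Step 4: The later noise is negligible.}
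Put
\[
\tilde\theta(t)=\theta(t_0)+\int_0^tMx(t_0+u)\,du,\qquad\Delta(t)=\|\theta(t_0+t)-\tilde\theta(t)\| .
\]
Doob's inequality gives $\E\sup_{t\le j}\Delta(t)\le Q\sqrt{\beta j}$ for integers $j\ge1$. Sum these bounds with weights $e^{-j/4}$ and apply Markov's inequality. With probability at least $1-\xi/2$, we get $\Delta(t)\le Q\sqrt\beta\,e^{t/4}$ for all $t\ge0$.

The function $\tilde\theta$ solves the natural gradient ODE with an error of norm at most $\Delta$. Let $w=\tilde\theta-\vartheta$. While $\|w\|\le z$, both $\tilde\theta$ and $\vartheta$ have maximum norm at most $3z/\sqrt{\mu_{\min}}$. Between them, the map $\theta\mapsto\theta-\tanh\theta$ thus has Lipschitz constant at most $\min\{1,9z^2/\mu_{\min}\}$. The time integral of this constant, up to $z=z_{\max}$, is at most $\log Q$. Variation of constants and Gronwall's inequality give
\[
\|w(t)\|\le Qe^{\lambda t}\big(\|w(0)\|+\sqrt\beta\big).
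\]
By \eqref{aligned}, it follows that
\[
\|w(t)\|+\Delta(t)\le Qe^{-\gamma t_0/140}z(t).
\]
For large $C_1$, this is less than $\min\{z,\eta\sqrt{\mu_{\min}}\}$ whenever $z\le z_{\max}$. So the estimate holds throughout that range. There, $\|\theta(t_0+t)-\vartheta(t)\|_\infty\le1$, so no round is modified, and the two returns differ by at most $2\eta$. Proposition \ref{prop}(b) now gives a return of at least $1-C\eta$ by time
\[
t_0+\lambda^{-1}\log(z_{\max}/z_0)\le C\log(1/\beta).
\]
Each unit of time takes $1/\beta$ rounds, which proves the theorem. \qed

\end{document}
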